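\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Top-Two Sampling When Arms Are Tied}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-two algorithms are a standard way to identify the best arm of a bandit. Their expected sample size is known to be asymptotically optimal when all arm means are distinct, an assumption that excludes even the case of one good arm among identical bad ones. We determine what happens without it. Using the pairwise improvement measure of Qin, Klabjan and Russo as a yardstick, we assign each of the usual top-two rules an order $\kappa$. If rewards are Gaussian and $r$ arms lie above the highest tie, then the tail of the stopping time and the probability of error both decay like $t^{-\kappa r+o(1)}$. The expected sample size is asymptotically optimal when $\kappa r\ge1$, and otherwise it is infinite at all sufficiently high confidence levels. In particular, top-two Thompson sampling, T3C and EB-TCI are optimal whenever the best arm is unique, and we prove this for Bernoulli rewards as well. Top-two expected improvement fails exactly when second place is tied. Squaring the improvement repairs it.
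\end{abstract}

\section{Introduction}

In best-arm identification, a player measures noisy alternatives one at a time in order to learn which has the largest mean. A \emph{top-two} rule \cite{russo} names a leader and a challenger in each period and flips a coin to choose between them. Examples include top-two Thompson sampling (TTTS) \cite{russo}, top-two expected improvement (TTEI) \cite{qkr}, T3C \cite{shang}, and EB-TC and EB-TCI \cite{jourdan}. These rules are attractive because they need neither forced exploration nor the solution of an allocation problem.

\citet{qkr} gave the first proof that a rule of this kind has optimal expected sample size. Their argument explains why no forced exploration is needed. Evidence separating two heavily sampled arms accumulates quickly, so a neglected arm soon becomes the more plausible challenger. This reasoning requires every pair of means to differ, and the analyses of TTTS, T3C and EB-TCI inherit that requirement \cite{shang,jourdan}. Ties are common, however. They occur whenever several treatments have no effect, and in the slippage configuration $\mu_1>\mu_2=\dots=\mu_k$. \citet{jourdan} report that EB-TC can behave badly on such instances while other top-two rules do well. Recently \citet{nguyen} gave a sharp analysis of EB-TCI for Bernoulli rewards, and identified equal suboptimal means as the remaining obstacle to a bound in expectation without forced exploration.

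In this paper we resolve the question. Our starting point is the measure that \citet{qkr} use to choose a challenger, the expected improvement of one uncertain arm over another. It is the product of an exponential factor, which records the evidence separating the two arms, and a polynomial factor, which records how large an improvement is still possible. With distinct means only the first factor matters. Between tied arms only the second decays appreciably, and its rate decides how soon the algorithm looks elsewhere. We show that each of the usual top-two rules leaves a tie at the same rate as some power of this improvement. This defines the \emph{order} of the rule.

Our main result gives the tail of the time needed to reach the optimal sampling proportions, in terms of the order and of the position of the highest tie. With Gaussian rewards and a tie for second place, TTTS, T3C and EB-TCI lie exactly on the boundary. Their stopping times have a finite mean and no higher moment. A proof of their optimality therefore cannot afford any polynomial loss.

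\paragraph{Further related literature.}
Ties can be handled by changing the algorithm, for instance through forced exploration \cite{gk,at2}, an optimistic leader \cite{ttucb}, or a slack in the challenger's index \cite{ebtce}. We study the original rules. Several ingredients of our analysis have precedents. The time spent waiting for an underestimated best arm is central to the regret analysis of Thompson sampling \cite{ag}. \citet{komiyama} uses an underestimated best arm and two close competitors to show that the Bayes-optimal identification rule can have polynomially decaying simple regret. \citet{fan} show that regret-optimal bandit algorithms have heavy-tailed regret, with exponents given by the same ratios of divergences that appear in \eqref{eq:rho} below. In their setting heavy tails occur without ties, whereas here ties are their only cause. \citet{brake} argue for light-tailed stopping times and design algorithms that have them.

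\subsection{Main Contributions}
\begin{description}
\item[Theoretical:] Theorems \ref{thm:upper} and \ref{thm:lower} give upper and lower tail bounds with matching exponents. They imply that TTTS, T3C and EB-TCI are asymptotically optimal on every Gaussian or Bernoulli instance with a unique best arm (Theorem \ref{thm:fc}). This includes the case left open in \cite{nguyen}. For Gaussian rewards they also give a necessary and sufficient condition for the optimality of each rule, and show that the frequentist probability of error decays exponentially if and only if there are no ties (Theorem \ref{thm:tails}).
\item[Algorithmic:] TTEI has infinite expected sample size when second place is tied, and arbitrarily large expected sample size when second place is nearly tied. Choosing the challenger by expected \emph{squared} improvement gives a rule that is optimal whenever the best arm is unique.
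\end{description}

\section{Problem Formulation}

There are $k\ge2$ arms. Successive measurements of arm $i$ return independent rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, independently across arms. In the \emph{Gaussian model} the rewards are $N(\mu_i,1)$. In the \emph{Bernoulli model} they are Bernoulli with $\mu_i\in(0,1)$. The means are fixed and unknown, and we assume only that
\[
\mu_1>\mu_2\ge\dots\ge\mu_k .
\]
Each arm is measured once in the first $k$ periods. For $n>k$, let $T_{n,i}$ and $\mu_{n,i}$ be the number and the average of the rewards from arm $i$ before period $n$. Let $I_n^*$ be an arm with the largest average. Ties in this and all later comparisons may be broken by any rule that uses the past observations and independent randomness.

\paragraph{Depth of a Tie.}
The \emph{depth} of the instance is
\[
r\triangleq\min\{i\ge1:\mu_{i+1}=\mu_{i+2}\},
\]
with $r=\infty$ if all means are distinct. When $r<\infty$, we write $m\triangleq\mu_{r+1}$ for the highest tied mean and call $1,\dots,r$ the \emph{upper arms}. Thus $r=1$ means that second place is tied.

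\paragraph{Posterior Distributions and Evidence.}
Let $\Pi_n$ be the posterior of the mean vector $\theta$ under a flat prior. Its coordinates are independent. In the Gaussian model $\theta_i\sim N(\mu_{n,i},1/T_{n,i})$, and in the Bernoulli model $\theta_i\sim\mathrm{Beta}(1+T_{n,i}\mu_{n,i},\,1+T_{n,i}(1-\mu_{n,i}))$. Put $\alpha_{n,i}\triangleq\Pi_n(\theta_i>\max_{j\ne i}\theta_j)$.

Let $d(y,x)$ be the Kullback--Leibler divergence between the reward distributions with means $y$ and $x$. Set $d^+(y,x)=d(y,x)\mathbf 1\{y>x\}$ and $d^-(y,x)=d(y,x)\mathbf 1\{y<x\}$. The evidence that arm $i$ is better than arm $j$ is the generalized likelihood ratio statistic
\begin{equation}\label{eq:Z}
Z_{n,i,j}\triangleq\min_x\left\{T_{n,i}\,d^+(\mu_{n,i},x)+T_{n,j}\,d^-(\mu_{n,j},x)\right\}.
\end{equation}
The minimum is attained at the pooled average of the two arms. It equals zero when $\mu_{n,i}\le\mu_{n,j}$.

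\paragraph{Two measures of performance.}
The first is the probability of error $\Prob(I_t^*\ne1)$ at a given time $t$. The second is the sample size used by Chernoff's stopping rule,
\[
\tau_\delta\triangleq\inf\Big\{n>k: Z_n\triangleq\max_i\min_{j\ne i}Z_{n,i,j}>\gamma_{n,\delta}\Big\}.
\]
We allow any threshold that satisfies, for some constant $C_0$,
\begin{equation}\label{eq:threshold}
\log(1/\delta)+3\log\log(3n)-C_0\;\le\;\gamma_{n,\delta}\;\le\;\log(1/\delta)+C_0\log\big(n\log(e/\delta)\big).
\end{equation}
This includes the threshold $\log(Cn^\alpha/\delta)$ with $\alpha>1$. For a suitable $C$, that threshold keeps the probability of stopping with a wrong answer below $\delta$ under every sampling rule \cite[Proposition 12]{gk}.

\section{Sampling Rules}\label{sec:rules}

In period $n>k$, a top-two rule selects a leader $I_n^{(1)}$ and a challenger $I_n^{(2)}\ne I_n^{(1)}$. It measures the leader with probability $\beta_n$ and the challenger otherwise. We attach an order to each way of making the two selections.

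\paragraph{Challengers.}
For $g>0$, define
\[
v^{(g)}_{n,j,i}\triangleq\E_{\theta\sim\Pi_n}\big[((\theta_j-\theta_i)^+)^g\big],
\]
and let $v^{(0)}_{n,j,i}\triangleq\Pi_n(\theta_j>\theta_i)$. The case $g=1$ is the measure of \citet{qkr}. The idea of raising an improvement to a power is due to \citet{schonlau}. Given the leader $i$, we consider three ways to select $j\ne i$.
\begin{itemize}
\item EI$(g)$, with $g>0$, maximizes $v^{(g)}_{n,j,i}$. Its order is $g/2$.
\item TC$(u)$, with $u\ge0$, minimizes $Z_{n,i,j}+u\log T_{n,j}$. Its order is $u$.
\item RS draws $j$ with probability $\alpha_{n,j}/(1-\alpha_{n,i})$. Its order is $1$.
\end{itemize}

\paragraph{Leaders.}
We consider three ways to select the leader.
\begin{itemize}
\item EB selects $I_n^*$. Its order is $0$.
\item EI maximizes $v_{n,i}\triangleq\E_{\theta\sim\Pi_n}[(\theta_i-\mu_{n,I_n^*})^+]$. Its order is $1/2$.
\item TS draws $i$ with probability $\alpha_{n,i}$. Its order is $1$.
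\end{itemize}

\paragraph{Coins.}
The \emph{fixed coin} has $\beta_n=\beta\in(0,1)$. The \emph{adaptive coin} of \citet{you} has $\beta_n=T_{n,j}/(T_{n,i}+T_{n,j})$, where $i$ is the leader and $j$ the challenger.

Throughout the paper, a \emph{top-two rule} is any combination of a leader, a challenger and a coin from these lists. The EI leader, the EI$(g)$ challengers and the adaptive coin are considered in the Gaussian model only. The \emph{order} $\kappa$ of the rule is the larger of the orders of its leader and its challenger. Table \ref{tab} lists the familiar cases.

To see what the order measures, note that in the Gaussian model $v^{(g)}_{n,j,i}$ is roughly
\[
e^{-Z_{n,i,j}}\cdot\min\{T_{n,i},T_{n,j}\}^{-g/2}
\]
(Lemma \ref{lem:improvement}). Two tied arms that share $n$ measurements therefore offer each other an improvement of about $n^{-g/2}$. A rarely measured arm with evidence $z$ against it offers about $e^{-z}$, so it is revisited when $n\approx e^{2z/g}$. We will see that every rule of order $\kappa>0$ revisits such an arm when $n\approx e^{z/\kappa}$.

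\begin{table}[h]
\centering
\caption{Top-two rules and the conclusion of Theorem \ref{thm:fc} for Gaussian rewards}\label{tab}
\medskip
\begin{tabular}{lllcl}
\toprule
Rule & Leader & Challenger & $\kappa$ & Optimal expected sample size\\
\midrule
EB-TC \cite{jourdan} & EB & TC$(0)$ & $0$ & iff there are no ties\\
TTEI \cite{qkr} & EI & EI$(1)$ & $1/2$ & iff second place is not tied\\
Squared TTEI & EI & EI$(2)$ & $1$ & always\\
EB-TCI \cite{jourdan} & EB & TC$(1)$ & $1$ & always\\
T3C \cite{shang} & TS & TC$(0)$ & $1$ & always\\
TTTS \cite{russo} & TS & RS & $1$ & always\\
\bottomrule
\end{tabular}
\end{table}

\section{Time to Reach the Optimal Proportions}

For $j\ne1$ and $y\ge0$, let $G_j(y)\triangleq\min_x\{d(\mu_1,x)+y\,d(\mu_j,x)\}$. This function is continuous and strictly increasing. There is a unique positive vector $(y_2^*,\dots,y_k^*)$ with $G_2(y_2^*)=\dots=G_k(y_k^*)$ and
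\begin{equation}\label{eq:target}
\sum_{j\ne1}y_j^*=\frac{1-\beta}{\beta}\quad\text{(fixed coin)},\qquad\qquad\sum_{j\ne1}(y_j^*)^2=1\quad\text{(adaptive coin)}.
\end{equation}
The optimal proportions are $w_1\triangleq1/(1+\sum_{j\neq 1} y_j^*)$ and $w_j\triangleq y_j^*w_1$ \cite{glynn,gk,russo}. As in \cite{qkr}, we study the time after which both the averages and the proportions stay accurate:
\[
T^\epsilon\triangleq\inf\big\{N>k:\ |\mu_{n,i}-\mu_i|\le\epsilon\text{ and }|T_{n,i}/n-w_i|\le\epsilon\text{ for all }i\text{ and all }n\ge N\big\}.
\]
When $r<\infty$, define
\begin{equation}\label{eq:rho}
\rho\triangleq r\quad\text{(Gaussian model)},\qquad\qquad\rho\triangleq\sum_{i=1}^r\frac{\log(1-\mu_i)}{\log(1-m)}>r\quad\text{(Bernoulli model)}.
\end{equation}

Here is an informal account of the Gaussian case. The rule can be trapped at the tie only if every upper arm looks bad. An upper arm whose first reward is $m-a$ is ignored for about $e^{a^2/(2\kappa)}$ periods, so a delay of $t$ periods calls for $a=\sqrt{2\kappa\log t}$. Such a reward has probability about
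\[
e^{-(a+\mu_i-m)^2/2}\approx t^{-\kappa}\,e^{-(\mu_i-m)\sqrt{2\kappa\log t}},
\]
and these probabilities multiply over the $r$ upper arms. The second factor decays more slowly than any power of $t$, but it is what makes the mean finite when $\kappa r=1$. Our main theorem shows that no other way of getting trapped is substantially more likely.

\begin{theorem}\label{thm:upper}
Consider a top-two rule of order $\kappa$ and let $\epsilon>0$. There is $c>0$ such that the following hold for all large $t$.
\begin{enumerate}
\item If $r=\infty$, then $\Prob(T^\epsilon>t)\le e^{-ct}$.
\item If $r<\infty$ and $\kappa>0$, then $\Prob(T^\epsilon>t)\le t^{-\kappa r}e^{-c\sqrt{\log t}}$ in the Gaussian model.
\item If $r<\infty$ and $\kappa>0$, then $\Prob(T^\epsilon>t)\le t^{-\kappa\rho+o(1)}$ in the Bernoulli model.
\end{enumerate}
\end{theorem}

For $\epsilon<(\mu_1-\mu_2)/2$, the event $I_t^*\ne1$ implies $T^\epsilon>t$. The next result therefore shows that the exponent $\kappa\rho$ is sharp.

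\begin{theorem}\label{thm:lower}
Let $r<\infty$. Consider any top-two rule of order $\kappa\ge0$ in the Gaussian model, or the EB leader with the TC$(\kappa)$ challenger, $\kappa>0$, in the Bernoulli model. There is $\delta_0>0$ such that for every $\delta\le\delta_0$,
\[
\Prob\left(I_t^*\ne1\text{ and }\tau_\delta>t\right)\ge t^{-\kappa\rho-o(1)}\qquad\text{as }t\to\infty.
\]
\end{theorem}

\subsection{Problem Complexity Measure}
Let $\Gamma\triangleq w_1G_2(y_2^*)$. For the fixed coin this is the constant $\Gamma_\beta^*$ of \cite{russo,qkr}, the largest rate at which $Z_n$ can grow when the best arm receives a fraction $\beta$ of the measurements. For the adaptive coin, and for the best fixed coin, it is $\Gamma^*=\max_\beta\Gamma_\beta^*$. Any procedure with error probability at most $\delta$ on every instance satisfies $\liminf_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\ge1/\Gamma^*$ \cite{gk}. We call a top-two rule \emph{optimal} on an instance if
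\begin{equation}\label{eq:optimal}
\lim_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}=\frac1\Gamma .
\end{equation}
For the fixed coin this is the usual notion of $\beta$-optimality. For the adaptive coin it is optimality among all procedures.

\section{Implied Optimality Results}

\subsection{Average Sample Size}

\begin{theorem}[Fixed Confidence]\label{thm:fc}
Consider a top-two rule of order $\kappa$.
\begin{enumerate}
\item The rule is optimal if $r=\infty$, if the model is Gaussian and $\kappa r\ge1$, or if the model is Bernoulli and $\kappa\rho>1$. In particular, a rule of order at least $1$ is optimal on every instance with a unique best arm.
\item In the setting of Theorem \ref{thm:lower}, if $\kappa\rho<1$, then $\E[\tau_\delta]=\infty$ for all $\delta\le\delta_0$.
\end{enumerate}
\end{theorem}

The failure in the second part has consequences for nearby instances, including those with distinct means.

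\begin{proposition}\label{prop:near}
In the Gaussian model, suppose that $\mu$ has $r<\infty$ and $\kappa r<1$, and fix $\delta\le\delta_0$. Then as $\xi\to0$,
\[
\inf_{\|\mu'-\mu\|_\infty\le\xi}\E_{\mu'}[\tau_\delta]\ge\xi^{-2(1-\kappa r)+o(1)}.
\]
\end{proposition}

For example, on the means $(1,0,-\xi)$ TTEI needs at least $\xi^{-1+o(1)}$ measurements on average, although $1/\Gamma$ stays bounded as $\xi\to0$.

\subsection{Probability of Error and Higher Moments}

\begin{theorem}[Tails]\label{thm:tails}
Consider a top-two rule of order $\kappa$.
\begin{enumerate}
\item If $r=\infty$, then $\Prob(I_t^*\ne1)$ and $\Prob(\tau_\delta>t)$ decay exponentially in $t$, for every $\delta$.
\item In the setting of Theorem \ref{thm:lower} with $\delta\le\delta_0$, both probabilities equal $t^{-\kappa\rho+o(1)}$. In the Gaussian model, for $p>0$, we have $\E[\tau_\delta^p]<\infty$ if and only if $p\le\kappa r$.
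\end{enumerate}
\end{theorem}

Thus on a Gaussian slippage configuration with $k\ge3$, the stopping time of TTTS has optimal mean and infinite variance. The same is true of TTEI on the instance $(5,4,1,1,1)$ used in the experiments of \cite{qkr}, where $\kappa=1/2$ and $r=2$.

\section{Conclusion and Extensions}
The usual top-two rules share the same limiting proportions, and ties reveal how they differ. For Gaussian rewards, the product of the order of the rule and the depth of the tie decides which moments of the stopping time are finite. Raising the order leaves $\Gamma$ unchanged, so the challenger EI$(2p)$ secures $p$ finite moments on every instance.

Our results are asymptotic, and we have not tried to make the constants explicit. In the Bernoulli model we have not determined the exact exponent for rules that use TS or RS, or the mean in the boundary case $\kappa\rho=1$. It would also be interesting to treat the nonparametric classes of \cite{jourdan}.

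\newpage
\appendix

\section{Outline}
\begin{enumerate}
\item Section \ref{app:notation} fixes notation.
\item Section \ref{app:implied} derives Theorems \ref{thm:fc} and \ref{thm:tails} and Proposition \ref{prop:near} from the two main theorems.
\item Section \ref{app:prelim} proves estimates on the improvement measures and the posterior, and a counting lemma.
\item Section \ref{app:upper} proves Theorem \ref{thm:upper}.
\item Section \ref{app:lower} proves Theorem \ref{thm:lower}.
\end{enumerate}

\section{Notation}\label{app:notation}
Let $\overline X_{i,s}$ be the average of $X_{i,1},\dots,X_{i,s}$. Let $\Delta$ be the smallest \emph{positive} difference between two means. We write $I_n$ for the arm measured in period $n$. When the period is clear, we abbreviate the leader and the challenger by $I$ and $J$.

Put $\beta_{\min}=\min\{\beta,1-\beta\}$ for the fixed coin and $\beta_{\min}=1/2$ for the adaptive coin. Under either coin, the less sampled of $I$ and $J$ is measured with probability at least $\beta_{\min}$.

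The letters $c$ and $C$ denote positive constants that depend only on the instance and the rule, and may change from line to line. The standard normal density is $\phi$. In both models $d(y,x)\ge(y-x)^2/2$, so
\begin{equation}\label{eq:Zlower}
Z_{n,i,j}\ge\frac{((\mu_{n,i}-\mu_{n,j})^+)^2}{2(1/T_{n,i}+1/T_{n,j})},
\end{equation}
with equality in the Gaussian model.

\section{Proofs of the Implied Results}\label{app:implied}

\paragraph{Proof of Theorem \ref{thm:fc}.}
Let $\zeta\in(0,\Gamma)$. By continuity there is $\epsilon>0$ such that $|Z_n/n-\Gamma|\le\zeta$ for all $n\ge T^\epsilon$. Let $n_\delta$ be the least $N>k$ such that $(\Gamma-\zeta)n>\gamma_{n,\delta}$ for all $n\ge N$. Then
\begin{equation}\label{eq:tau}
\tau_\delta\le\max\{T^\epsilon,n_\delta\},
\end{equation}
and \eqref{eq:threshold} gives $n_\delta\le(1+o(1))\log(1/\delta)/(\Gamma-\zeta)$ as $\delta\to0$.

In each case of part 1, Theorem \ref{thm:upper} gives $\E[T^\epsilon]<\infty$ for every $\epsilon>0$. When $\kappa r=1$, this uses
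\[
\int_1^\infty t^{-1}e^{-c\sqrt{\log t}}\,dt=\int_0^\infty e^{-c\sqrt x}\,dx<\infty.
\]
Taking expectations in \eqref{eq:tau} and letting $\zeta\to0$ shows that the upper limit in \eqref{eq:optimal} is at most $1/\Gamma$. Moreover $Z_n/n\to\Gamma$ almost surely and $\gamma_{n,\delta}\ge\log(1/\delta)-C_0$. Hence $\liminf_{\delta\to0}\tau_\delta/\log(1/\delta)\ge1/\Gamma$ almost surely, and Fatou's lemma gives the lower limit.

For part 2, Theorem \ref{thm:lower} gives $\E[\tau_\delta]\ge t\,\Prob(\tau_\delta>t)\ge t^{1-\kappa\rho-o(1)}\to\infty$. \qed

\paragraph{Proof of Theorem \ref{thm:tails}.}
Take $\epsilon<(\mu_1-\mu_2)/2$ small enough for \eqref{eq:tau}. For $t\ge n_\delta$, each of the events $I_t^*\ne1$ and $\tau_\delta>t$ implies $T^\epsilon>t$. The upper bounds then follow from Theorem \ref{thm:upper}, except when $r<\infty$ and $\kappa=0$, where they are trivial. The lower bounds follow from Theorem \ref{thm:lower}. The statement on moments follows by integrating these bounds against $p\,t^{p-1}$, using the integral above when $p=\kappa r$. \qed

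\paragraph{Proof of Proposition \ref{prop:near}.}
Let $t=\lfloor\xi^{-2}\rfloor$. The event $B=\{\tau_\delta>t\}$ depends only on the first $t$ rewards of each arm and on the randomness of the rule. Let $\Lambda$ be the likelihood ratio of $\mu$ to $\mu'$ for these rewards. For $p>1$,
\[
\E_{\mu'}[\Lambda^p]=\exp\left(p(p-1)t\|\mu-\mu'\|_2^2/2\right)\le e^{kp^2/2}.
\]
H\"older's inequality gives $\Prob_\mu(B)\le e^{kp/2}\,\Prob_{\mu'}(B)^{1-1/p}$. Since $p$ is arbitrary, Theorem \ref{thm:lower} yields $\Prob_{\mu'}(B)\ge t^{-\kappa r-o(1)}$ uniformly in $\mu'$. Finally $\E_{\mu'}[\tau_\delta]\ge t\,\Prob_{\mu'}(B)$. \qed

\section{Preliminaries}\label{app:prelim}

\subsection{Properties of the Improvement Measures}
For a standard normal variable $N$, let $f_g(z)=\E[((N+z)^+)^g]$ for $g>0$, and let $f_0(z)=\Prob(N+z>0)$. These functions are increasing. In the Gaussian model,
\begin{equation}\label{eq:EIleader}
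v_{n,i}=T_{n,i}^{-1/2}f_1\Big(-\sqrt{2T_{n,i}\,d^-(\mu_{n,i},\mu_{n,I_n^*})}\Big)\le\phi(0)\,T_{n,i}^{-1/2},
\end{equation}
with equality for $i=I_n^*$.

\begin{lemma}\label{lem:improvement}
Fix $g\ge0$. With constants depending only on $g$, for all $D\ge0$,
\[
c(1+D)^{-g-1}e^{-D}\le f_g(-\sqrt{2D})\le Ce^{-D}.
\]
In the Gaussian model, with $s^2=1/T_{n,i}+1/T_{n,j}$,
\[
c\,s^g(1+Z_{n,i,j})^{-g-1}e^{-Z_{n,i,j}}\le v^{(g)}_{n,j,i}\le C\,s^g(1+Z_{n,j,i})^{g/2}e^{-Z_{n,i,j}}.
\]
\end{lemma}
\begin{proof}
For $z\ge0$ we have $f_g(-z)=\phi(z)\int_0^\infty x^ge^{-xz-x^2/2}\,dx$. The integral is at most its value at $z=0$. Restricting it to $x\le1/(1+z)$ shows that it is at least $c(1+z)^{-g-1}$. This proves the first claim.

Next, $v^{(g)}_{n,j,i}=s^gf_g(\sqrt{2Z_{n,j,i}}-\sqrt{2Z_{n,i,j}})$, and at least one of the two statistics is zero. The second claim follows from the first, together with $f_g(0)\le f_g(z)\le C(1+z)^g$ for $z\ge0$.
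\end{proof}

\subsection{Posterior Tail Bounds}

\begin{lemma}\label{lem:posterior}
The following hold in both models.
\begin{enumerate}
\item Let $x\le\mu_1$, with $x>0$ in the Bernoulli model, and let $D=T_{n,i}\,d^-(\mu_{n,i},x)$. Then
\[
\frac{c\,e^{-D}}{T_{n,i}(1+D)}\le\Pi_n(\theta_i>x)\le e^{-D}.
\]
\item With $Z=Z_{n,i,j}$, we have $c\,n^{-3}(1+Z)^{-1}e^{-Z}\le\Pi_n(\theta_j>\theta_i)\le Cn^2e^{-Z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the Gaussian model, use Lemma \ref{lem:improvement} with $g=0$ and the bound $f_0(-z)\le e^{-z^2/2}$ for $z\ge0$.

Now consider a Bernoulli arm $i$ with $S$ successes in $T$ trials. Write $B_{T,x}$ for a binomial variable with parameters $T$ and $x\in(0,1)$. We have $\Prob(B_{T,x}=S)=e^{-Td(S/T,x)}\,\Prob(B_{T,S/T}=S)$. The last factor lies in $[1/(T+1),1]$, because $S$ is a mode of $B_{T,S/T}$. The posterior is the law of the $(S+1)$-th smallest of $T+1$ uniform variables, so $\Pi_n(\theta_i>x)=\Prob(B_{T+1,x}\le S)$. Therefore
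\[
(1-x)\,\Prob(B_{T,x}\le S)\le\Pi_n(\theta_i>x)\le\Prob(B_{T,x}\le S).
\]
By Chernoff's bound, $\Prob(B_{T,x}\le S)\le e^{-D}$. This probability is also at least $e^{-D}/(T+1)$. For $x>S/T$ this follows by keeping the single term $S$, and for $x\le S/T$ it follows by monotonicity in $x$. Part 1 follows, since $1-x\ge1-\mu_1$.

For part 2, the posterior density of $\theta_i$ at $x$ is $(T+1)\Prob(B_{T,x}=S)\le n\,e^{-Td(S/T,x)}$. If $x'>x$, then $d(\mu_{n,j},x')\ge d^-(\mu_{n,j},x)$. So the joint density of $(\theta_i,\theta_j)$ is at most $n^2e^{-Z}$ on $\{\theta_j>\theta_i\}$, which gives the upper bound. The lower bound above and its mirror image give, for every $x\in(0,1)$,
\[
\Pi_n(\theta_j>x>\theta_i)\ge\frac{x(1-x)}{n^2}\exp\left(-T_{n,i}\,d^+(\mu_{n,i},x)-T_{n,j}\,d^-(\mu_{n,j},x)\right).
\]
If the pooled average lies in $[1/n,1-1/n]$, take $x$ equal to it. Otherwise both averages are $0$ or both are $1$. Then take $x=1/n$ or $x=1-1/n$ respectively, for which the exponential is at least $(1-1/n)^{n-1}\ge1/e$.
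\end{proof}

\subsection{A Counting Lemma}
For $x>0$, let $U_n^x\triangleq\{i:T_{n,i}<x\}$.

\begin{lemma}\label{lem:count}
Let $x,\ell>0$. Each of the following holds with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item The leader or the challenger belongs to $U_n^x$ in at most $2(kx+\ell)/\beta_{\min}$ periods $n>k$.
\item If the rule uses TS or RS, then $\sum_{n>k}\sum_{i\in U_n^x}\alpha_{n,i}\le2(kx+\ell)/\beta_{\min}$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $kx$ of the events $E_n=\{I_n\in U_n^x\}$, $n>k$, can occur. Let $(\mathcal G_n)$ be a filtration with $E_n\in\mathcal G_{n+1}$, and put $\pi_n=\Prob(E_n\mid\mathcal G_n)$. Since
\[
\E[e^{-\mathbf 1_{E_n}}\mid\mathcal G_n]=1-(1-1/e)\pi_n\le e^{-\pi_n/2},
\]
the process $\exp\big(\sum_{k<s\le n}(\pi_s/2-\mathbf 1_{E_s})\big)$ is a supermartingale. By Ville's inequality, $\sum_n\pi_n\le2(kx+\ell)$ with probability at least $1-e^{-\ell}$.

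For part 1, let $\mathcal G_n$ be generated by the past and the top two of period $n$. Then $\pi_n\ge\beta_{\min}$ whenever one of the two lies in $U_n^x$. For part 2, let $\mathcal G_n$ be generated by the past alone. A TS leader lies in $U_n^x$ with probability $\sum_{i\in U_n^x}\alpha_{n,i}$. Given any leader outside $U_n^x$, an RS challenger lies in $U_n^x$ with at least this probability. In both cases $\pi_n\ge\beta_{\min}\sum_{i\in U_n^x}\alpha_{n,i}$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

We follow the plan of \citet{qkr}, proving sufficient exploration with two nested sets of under-sampled arms and then tracking the proportions. To avoid polynomial losses, we make the larger of the two thresholds linear in the horizon, and we work out what must have happened when exploration fails.

Fix $\epsilon>0$. Let $\eta>0$ be sufficiently small in terms of $\epsilon$, the instance and the rule. In particular, $\eta<\min\{\epsilon,\Delta/6,\beta_{\min}/(16k)\}$, and in the Bernoulli model $\eta<\frac12\min\{\mu_k,1-\mu_1\}$. Let the integer $t$ be sufficiently large in terms of $\eta$, and let $\ell\in[\log^2t,\ \eta^5t]$. The constants $c$ and $C$ do not depend on $\eta$, $t$ or $\ell$. Define
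\[
L=\ell/\eta^2,\qquad K=\eta^2t,\qquad n_0=\lceil\eta t\rceil,\qquad U_n=U_n^L .
\]
Note that $L\le\eta^3t<K$. Let $\chi_n$ indicate that the leader is measured in period $n$. Let $\omega_n=1$ for the fixed coin and $\omega_n=(T_{n,I}+T_{n,J})/(2t)$ for the adaptive coin.

Let $\mathcal E$ be the event on which all of the following hold.
\begin{itemize}
\item[(E1)] $|\overline X_{i,s}-\mu_i|\le\sqrt{\ell/s}$ for all $i$ and all $s\le2t$.
\item[(E2)] Every arm drawn by TS or RS in a period $n\le2t$ had conditional probability at least $e^{-\ell}$ of being drawn.
\item[(E3)] The conclusion of Lemma \ref{lem:count}, part 1, holds with $x=K$.
\item[(E4)] The conclusion of Lemma \ref{lem:count}, part 2, holds with $x=L$.
\item[(E5)] $\big|\sum_{s=n_0}^{n-1}\omega_s(\chi_s-\beta_s)\big|\le\eta^2t$ for $n_0\le n\le2t$.
\end{itemize}
By union bounds, (E1) fails with probability at most $4kte^{-\ell/2}$, and (E2) with probability at most $4kte^{-\ell}$. The terms in (E5) are martingale differences with conditional range at most $1$. By the Azuma--Hoeffding inequality, (E5) fails with probability at most $4te^{-\eta^4t}$. Together with Lemma \ref{lem:count}, this gives
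\begin{equation}\label{eq:good}
\Prob(\mathcal E^c)\le Cte^{-\ell/2}.
\end{equation}

\subsection{Properties Shared by All Rules}
Up to an additive error of $2\ell$ in the evidence, every top-two rule behaves like EB-TC.

\begin{lemma}\label{lem:greedy}
On $\mathcal E$, for all $k<n\le2t$ and $j\ne I$,
\[
\text{\rm(a)}\quad Z_{n,j,I}\le2\ell,\qquad\qquad\text{\rm(b)}\quad Z_{n,I,J}\le Z_{n,I,j}+2\ell .
\]
\end{lemma}
\begin{proof}
All the statistics are at most $Ct^2$. This follows from (E1) in the Gaussian model, and by taking $x=1/2$ in \eqref{eq:Z} in the Bernoulli model. Hence the factors in front of the exponentials in Lemmas \ref{lem:improvement} and \ref{lem:posterior} lie between $t^{-C}$ and $t^C$. Recall also that $\ell\ge\log^2t$.

(a) For EB the statistic is zero. For TS, (E2) gives
\[
e^{-\ell}\le\alpha_{n,I}\le\Pi_n(\theta_I>\theta_j)\le t^Ce^{-Z_{n,j,I}}.
\]
For EI, taking $x=\mu_{n,I_n^*}$ in \eqref{eq:Z} gives $Z_{n,j,I}\le T_{n,I}\,d^-(\mu_{n,I},\mu_{n,I_n^*})$. Then \eqref{eq:EIleader} and Lemma \ref{lem:improvement} give
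\[
\phi(0)(2t)^{-1/2}\le v_{n,I_n^*}\le v_{n,I}\le Ce^{-Z_{n,j,I}}.
\]

(b) For TC$(u)$, the penalties lie in $[0,u\log(2t)]$. For EI$(g)$,
\[
t^{-C}e^{-Z_{n,I,j}}\le v^{(g)}_{n,j,I}\le v^{(g)}_{n,J,I}\le t^Ce^{-Z_{n,I,J}}.
\]
For RS, (E2) gives
\[
e^{-\ell}\le\frac{\alpha_{n,J}}{1-\alpha_{n,I}}\le\frac{\Pi_n(\theta_J>\theta_I)}{\Pi_n(\theta_j>\theta_I)}\le t^Ce^{Z_{n,I,j}-Z_{n,I,J}}.
\]
In each case the claim follows on taking logarithms.
\end{proof}

\begin{lemma}\label{lem:leader}
On $\mathcal E$, the following hold for $k<n\le2t$.
\begin{enumerate}
\item If $i\notin U_n$, then $|\mu_{n,i}-\mu_i|\le\eta$.
\item If $i,j\notin U_n$ and $\mu_i>\mu_j$, then $Z_{n,i,j}\ge\Delta^2\min\{T_{n,i},T_{n,j}\}/16$.
\item If $I\notin U_n$, then $\mu_j\le\mu_I$ for all $j\notin U_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from (E1) and the choice of $L$. Part 2 follows from \eqref{eq:Zlower}, since $\mu_{n,i}-\mu_{n,j}\ge\Delta/2$. If part 3 failed for some $j$, then part 2 would give $Z_{n,j,I}\ge\Delta^2\ell/(16\eta^2)>2\ell$, contradicting Lemma \ref{lem:greedy}(a).
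\end{proof}

\subsection{Sufficient Exploration}
Call a period $n$ \emph{settled} if $k<n\le n_0$ and $\min\{T_{n,I},T_{n,J}\}\ge K$. By (E3), the number of periods up to $n_0$ that are not settled is at most $k+4k\eta^2t/\beta_{\min}\le k+\eta t/4$. So on $\mathcal E$ there are at least $\eta t/2$ settled periods.

The next lemma shows that exploration can fail only if the top two are tied in all of these periods.

\begin{lemma}\label{lem:stall}
Suppose that $\mathcal E$ holds and $U_{n_0}\ne\emptyset$. Then $r<\infty$. In every settled period $n$, all upper arms belong to $U_n$, and every arm outside $U_n$ has average at most $m+\eta$.
\end{lemma}
\begin{proof}
Let $n$ be settled, and pick $j\in U_{n_0}\subseteq U_n$. Since $K>L$, neither $I$ nor $J$ belongs to $U_n$. Taking $x=\mu_{n,I}$ in \eqref{eq:Z} gives
\[
Z_{n,I,j}\le T_{n,j}\,d(\mu_{n,j},\mu_{n,I})\le CL.
\]
In the Gaussian model the last step holds because, by (E1), the middle term is at most $\ell+T_{n,j}(\mu_j-\mu_{n,I})^2$. In the Bernoulli model it holds because $\mu_{n,I}\in[\mu_k/2,(1+\mu_1)/2]$. Lemma \ref{lem:greedy}(b) now gives $Z_{n,I,J}\le CL+2\ell\le C\eta^3t$.

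By Lemma \ref{lem:leader}, $\mu_J\le\mu_I$, and strict inequality would imply $Z_{n,I,J}\ge\Delta^2\eta^2t/16$. For small $\eta$ this contradicts the previous bound. Hence $\mu_I=\mu_J$, so $r<\infty$ and $\mu_I\le m$. By Lemma \ref{lem:leader} again, every arm outside $U_n$ has mean at most $m$ and average at most $m+\eta$.
\end{proof}

When $r<\infty$, put $m'=m+2\eta$, so that $m'\le\mu_r-\Delta/2$. Define the \emph{deficit} of an upper arm $i$ by
\[
M_i\triangleq\max_{1\le s<L}\ s\,d^-(\overline X_{i,s},m').
\]
It depends only on the rewards of arm $i$, so $M_1,\dots,M_r$ are independent. The following result is the only place in the upper bound where the order of the rule enters.

\begin{proposition}\label{prop:deficit}
Let $\ell=\log^2t$ and $\kappa>0$. If $\mathcal E$ holds and $U_{n_0}\ne\emptyset$, then
\[
M_i\ge\kappa\log t-C\log\log t\qquad\text{for all }i\le r.
\]
\end{proposition}
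\begin{proof}
Write $a\lesssim b$ for $a\le(\log t)^Cb$. Since $t$ is large in terms of $\eta$, we have $1/\eta\lesssim1$, $L\lesssim1$ and $t\lesssim K$. Fix $i\le r$. We may assume $M_i\le\kappa\log t$, so that $1+M_i\lesssim1$. We must show that $e^{-M_i}\lesssim t^{-\kappa}$.

Let $n$ be settled. By Lemma \ref{lem:stall}, $T_{n,i}<L$ and $\mu_{n,I}\le m'$. Taking $x=m'$ in \eqref{eq:Z} gives
\[
Z_{n,I,i}\le T_{n,i}\,d^-(\mu_{n,i},m')\le M_i .
\]
The leader or the challenger has order $\kappa$, which leaves four cases.

\emph{The challenger is EI$(g)$ with $g=2\kappa$.} By Lemma \ref{lem:improvement} and Lemma \ref{lem:greedy}(a),
\[
e^{-M_i}\lesssim v^{(g)}_{n,i,I}\le v^{(g)}_{n,J,I}\le C(2/K)^{g/2}(1+2\ell)^{g/2}\lesssim t^{-\kappa}.
\]

\emph{The challenger is TC$(\kappa)$.} Comparing the indices of $i$ and $J$ gives $M_i+\kappa\log L\ge\kappa\log K$, so $e^{-M_i}\le(L/K)^\kappa\lesssim t^{-\kappa}$.

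\emph{The leader is EI and $\kappa=1/2$.} Since $v_{n,I_n^*}\le v_{n,I}$, \eqref{eq:EIleader} gives $T_{n,I_n^*}\ge T_{n,I}$. So $I_n^*\notin U_n$, and $\mu_{n,I_n^*}\le m'$ by Lemma \ref{lem:stall}. Then \eqref{eq:EIleader} and Lemma \ref{lem:improvement} give
\[
e^{-M_i}\lesssim v_{n,i}\le v_{n,I}\le K^{-1/2}\lesssim t^{-1/2}.
\]

\emph{The rule uses TS or RS and $\kappa=1$.} For $j\notin U_n$, Lemmas \ref{lem:stall} and \ref{lem:posterior} give $\Pi_n(\theta_j>m')\le e^{-L\eta^2/2}\le1/2$. If $\theta_i>m'$ and $\theta_j\le m'$ for all $j\notin U_n$, then the largest coordinate of $\theta$ belongs to an arm in $U_n$. By independence and Lemma \ref{lem:posterior},
\[
e^{-M_i}\lesssim2^{-k}\,\Pi_n(\theta_i>m')\le\sum_{j\in U_n}\alpha_{n,j}.
\]
There are at least $\eta t/2$ settled periods. Summing over them and using (E4) gives $t\,e^{-M_i}\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:deficit}
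Let $i\le r$ and $y>0$. In the Gaussian model, $\Prob(M_i\ge y)\le L\,e^{-y-\Delta\sqrt{y/2}}$. In the Bernoulli model, $\Prob(M_i\ge y)\le L\,e^{-\rho_i'y}$, where $\rho_i'=\log(1-\mu_i)/\log(1-m')$.
\end{lemma}
\begin{proof}
We bound the probability that $s\,d^-(\overline X_{i,s},m')\ge y$ and then sum over $s<L$. In the Gaussian model this event implies
\[
\sqrt s\,(\mu_i-\overline X_{i,s})\ge\sqrt{2y}+\sqrt s\,(\mu_i-m')\ge\sqrt{2y}+\Delta/2,
\]
which has probability at most $e^{-y-\Delta\sqrt{y/2}}$.

In the Bernoulli model, $d(z,\mu_i)-d(z,m')$ is affine in $z$ and $\rho_i'>1$. Hence $d(z,\mu_i)-\rho_i'\,d(z,m')$ is concave in $z$. It vanishes at $z=0$ and is positive at $z=m'$, so it is nonnegative on $[0,m']$. The event therefore implies $s\,d^-(\overline X_{i,s},\mu_i)\ge\rho_i'y$, which has probability at most $e^{-\rho_i'y}$ by Chernoff's bound.
\end{proof}

\subsection{Tracking the Optimal Proportions}
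Once every arm has been explored, the proportions become accurate within a constant multiple of the time already spent. As in \cite{qkr}, we show that an over-sampled arm cannot be the challenger. For the adaptive coin we use the balance of squared counts that underlies its design \cite{you}.

\begin{proposition}\label{prop:track}
If $\mathcal E$ holds and $U_{n_0}=\emptyset$, then $|\mu_{n,i}-\mu_i|\le\epsilon$ and $|T_{n,i}/n-w_i|\le\epsilon$ for all $i$ and all $n\in[t,2t]$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:leader}, throughout $[n_0,2t]$ all averages are within $\eta$ of the means and the leader is arm 1. Let $y_{n,j}=T_{n,j}/T_{n,1}$. Put $q=1$ for the fixed coin and $q=2$ for the adaptive coin. We first show that for $\sqrt\eta\,t\le n\le2t$,
\begin{equation}\label{eq:balance}
T_{n,1}\ge cn\qquad\text{and}\qquad\Big|\sum_{j\ne1}y_{n,j}^q-\sum_{j\ne1}(y_j^*)^q\Big|\le C\sqrt\eta .
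\end{equation}
For the fixed coin, (E5) gives $|T_{n,1}-\beta n|\le n_0+\eta^2t\le3\sqrt\eta\,n$. Since $\sum_{j\ne1}T_{n,j}=n-1-T_{n,1}$, \eqref{eq:balance} follows from \eqref{eq:target}.

For the adaptive coin, let $S_n=T_{n,1}^2-\sum_{j\ne1}T_{n,j}^2$. For $n_0\le s<2t$,
\[
S_{s+1}-S_s=\chi_s(2T_{s,1}+1)-(1-\chi_s)(2T_{s,J}+1)=4t\,\omega_s(\chi_s-\beta_s)+2\chi_s-1.
\]
By (E5), $|S_n|\le\eta^2t^2+4\eta^2t^2+2t\le6\eta n^2$. Then
\[
2T_{n,1}^2=\sum_iT_{n,i}^2+S_n\ge(n-1)^2/k-6\eta n^2,
\]
so $T_{n,1}\ge cn$. Dividing $S_n$ by $T_{n,1}^2$ gives the rest of \eqref{eq:balance}.

Now fix $\zeta\in(0,1)$. We claim that if $\eta$ is small in terms of $\zeta$, then
\begin{equation}\label{eq:over}
T_{n,j}\le(y_j^*+\zeta)T_{n,1}+1\qquad\text{for all }j\ne1\text{ and }n\in[t,2t].
\end{equation}
Suppose not, and let $s<n$ be the last period before $n$ in which arm $j$ was measured. Then
\[
T_{s,j}=T_{n,j}-1>(y_j^*+\zeta)T_{n,1}\ge c\zeta t.
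\]
It follows that $s\ge\sqrt\eta\,t$, that $j$ was the challenger in period $s$, and that $y_{s,j}>y_j^*+\zeta$. By \eqref{eq:balance} at time $s$, some arm $i\ne1$ has $y_{s,i}\le y_i^*$.

Let $\hat G_i$ and $\hat G_j$ be the functions $G_i$ and $G_j$ computed from the averages at time $s$. They are increasing, and at a fixed argument they are continuous in the averages. Since $G_i(y_i^*)=G_j(y_j^*)$, for small $\eta$ we obtain
\[
Z_{s,1,j}-Z_{s,1,i}\ge T_{s,1}\big[\hat G_j(y_j^*+\zeta)-\hat G_i(y_i^*)\big]\ge\tfrac12c\sqrt\eta\,t\,\big[G_j(y_j^*+\zeta)-G_j(y_j^*)\big]>2\eta^5t\ge2\ell .
\]
This contradicts Lemma \ref{lem:greedy}(b), and proves \eqref{eq:over}.

For $n\in[t,2t]$, \eqref{eq:over} gives $y_{n,j}\le y_j^*+2\zeta$ for every $j\ne1$. Substituting these bounds into \eqref{eq:balance} gives $y_{n,j}^q\ge(y_j^*)^q-C(\zeta+\sqrt\eta)$. The proportions $T_{n,i}/(n-1)$ are continuous functions of the ratios $y_{n,j}$. Choosing first $\zeta$ and then $\eta$ small enough completes the proof.
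\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $B_t$ be the event that the conclusion of Proposition \ref{prop:track} fails. Then
\begin{equation}\label{eq:dyadic}
\Prob(T^\epsilon>t)\le\sum_{h\ge0}\Prob(B_{2^ht}),\qquad\qquad\Prob(B_t)\le\Prob(\mathcal E^c)+\Prob(\mathcal E,\ U_{n_0}\ne\emptyset).
\end{equation}

If $r=\infty$, take $\ell=\eta^5t$. The last probability in \eqref{eq:dyadic} is zero by Lemma \ref{lem:stall}, so $\Prob(B_t)\le Cte^{-\eta^5t/2}$ by \eqref{eq:good}. This proves part 1.

If $r<\infty$ and $\kappa>0$, take $\ell=\log^2t$. Then $\Prob(\mathcal E^c)$ decays faster than every power of $t$. By Proposition \ref{prop:deficit} and independence,
\[
\Prob(\mathcal E,\ U_{n_0}\ne\emptyset)\le\prod_{i=1}^r\Prob\left(M_i\ge\kappa\log t-C\log\log t\right).
\]
In the Gaussian model, Lemma \ref{lem:deficit} bounds the product by $(\log t)^C\,t^{-\kappa r}e^{-c\sqrt{\log t}}$. The power of $\log t$ is absorbed by decreasing $c$. The sum in \eqref{eq:dyadic} is then dominated by a geometric series, which proves part 2.

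In the Bernoulli model the product is at most $(\log t)^C\,t^{-\kappa\sum_i\rho_i'}$, and the sum in \eqref{eq:dyadic} obeys a bound of the same form. Since $\sum_i\rho_i'\to\rho$ as $\eta\to0$, part 3 follows. \qed

\section{Lower Bounds}\label{app:lower}

Throughout this section $r<\infty$. Let $h(s)=\frac32\log\log(3s)+C_1$, and define the event
\[
\mathcal H=\left\{s\,d(\overline X_{j,s},\mu_j)\le h(s)\text{ for all }j>r\text{ and all }s\ge1\right\}.
\]
By the law of the iterated logarithm, $\limsup_s s\,d(\overline X_{j,s},\mu_j)/\log\log s=1$ almost surely in both models. So almost every sample path lies in $\mathcal H$ for some value of $C_1$. We fix $C_1$ so that $\Prob(\mathcal H)\ge1/2$, and set $\delta_0=e^{-C_0-2C_1}$.

Suppose that $\mathcal H$ holds and that every upper arm has average at most $m$ at time $n$. For $j>r$ we have $d^+(y,m)\le d(y,\mu_j)$ for all $y$, because $\mu_j\le m$. Taking $x=m$ in \eqref{eq:Z} therefore gives
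\begin{equation}\label{eq:decoy}
Z_{n,j,j'}\le2h(n)\qquad\text{for every arm }j\text{ and every }j'\ne j\text{ with }\mu_{j'}=m.
\end{equation}
Because of the tie, such an arm $j'$ exists for every $j$. Hence $Z_n\le2h(n)\le\gamma_{n,\delta}$ for $\delta\le\delta_0$, and the stopping rule does not fire at time $n$.

\subsection{Proof of Theorem \ref{thm:lower} in the Gaussian Model}
Fix $\lambda>\kappa$ and an integer $Q\ge2$, and let $a=\sqrt{2\lambda(1+1/Q)\log t}$. Since $h(s)/s$ is bounded, there is a constant $b\le m$ such that on $\mathcal H$ all averages of the arms $j>r$ are at least $b$. Let
\[
\mathcal D=\{X_{i,1}\le b-a\text{ for all }i\le r\},\qquad\text{so that}\qquad\Prob(\mathcal D)=t^{-r\lambda(1+1/Q)+o(1)}.
\]

We realize the coin with independent uniform variables $V_{j,s}$. On the $s$-th occasion that arm $j$ leads, it is measured if $V_{j,s}\le\beta_n$. Let $\mathcal V$ be the event that $V_{j,s}\le\min\{\beta_{\min},1/Q\}$ for all $j$ and all $s\le Q$. Its probability is positive and does not depend on $t$. Whenever $T_{n,I}<Q$, we have $\beta_n\ge\min\{\beta_{\min},1/Q\}$. By induction over the occasions on which an arm leads, on $\mathcal V$ a leader with fewer than $Q$ measurements is always measured.

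The events $\mathcal H$, $\mathcal D$ and $\mathcal V$ are independent. Condition on all the variables $X_{i,s}$ and $V_{j,s}$, and suppose that the three events hold. Call a period $n\in(k,t]$ \emph{intact} if $T_{n,i}=1$ for every upper arm. In an intact period, \eqref{eq:decoy} holds, and for $i\le r<j$,
\begin{equation}\label{eq:far}
Z_{n,j,i}\ge\frac{a^2}{2(1+1/T_{n,j})}\ge
\begin{cases}
\lambda\log t&\text{if }T_{n,j}\ge Q,\\
\frac\lambda2\log t&\text{otherwise.}
\end{cases}
\end{equation}
We bound the conditional probability that an upper arm $i$ is measured in an intact period, for large $t$.

First consider the leader.
\begin{itemize}
\item EB does not select $i$.
\item Under EI we have $\lambda>1/2$. Then $v_{n,i}\le f_1(-a)\le Ct^{-\lambda}<\phi(0)t^{-1/2}\le v_{n,I_n^*}$, so $i$ is not selected.
\item Under TS we have $\lambda>1$. If $n>kQ$, some arm $j>r$ has $T_{n,j}\ge Q$, and then $\alpha_{n,i}\le v^{(0)}_{n,i,j}\le Ct^{-\lambda}$ by Lemma \ref{lem:improvement} and \eqref{eq:far}. If $n\le kQ$, the same argument gives $\alpha_{n,i}\le Ct^{-\lambda/2}$.
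\end{itemize}

Next suppose that the leader is an arm $I>r$. The challenger can be measured only if $T_{n,I}\ge Q$, and then $Z_{n,I,i}\ge\lambda\log t$. By \eqref{eq:decoy}, some arm $j'\ne I$ has $Z_{n,I,j'}\le2h(t)=O(\log\log t)$.
\begin{itemize}
\item Under TC$(u)$ we have $\lambda>u$. The index of $j'$ is at most $2h(t)+u\log t<\lambda\log t$, so $i$ is not selected.
\item Under EI$(g)$ we have $\lambda>g/2$. Lemma \ref{lem:improvement} gives $v^{(g)}_{n,i,I}\le Ct^{-\lambda}$ and $v^{(g)}_{n,j',I}\ge t^{-g/2-o(1)}$, so $i$ is not selected.
\item Under RS we have $\lambda>1$. Arm $i$ is selected with probability at most $v^{(0)}_{n,i,I}/v^{(0)}_{n,j',I}\le t^{-\lambda+o(1)}$.
\end{itemize}

Summing over $n\le t$ and $i\le r$, the conditional probability that some upper arm is measured in one of the periods $k+1,\dots,t$ tends to zero, uniformly in the conditioning. If no upper arm is measured, then $I_t^*\ne1$, and $\tau_\delta>t$ by \eqref{eq:decoy}. Therefore, for large $t$,
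\[
\Prob(I_t^*\ne1,\ \tau_\delta>t)\ge\tfrac12\,\Prob(\mathcal H)\,\Prob(\mathcal V)\,\Prob(\mathcal D)=t^{-r\lambda(1+1/Q)+o(1)}.
\]
Letting $\lambda\downarrow\kappa$ and $Q\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower} in the Bernoulli Model}
Consider an auxiliary run in which every reward of every upper arm is replaced by $0$, while all other rewards and the randomness of the rule are unchanged. Fix $\lambda>\kappa$ and put $s_n=\lambda\log n/d(0,m)$. We first show that in the auxiliary run,
\begin{equation}\label{eq:aux}
\sup_n\ \max_{i\le r}\ (T_{n,i}-s_n)<\infty\qquad\text{almost surely.}
\end{equation}
Almost surely \eqref{eq:decoy} holds in this run for all $n$, with a path-dependent value of $C_1$. So the statistics in \eqref{eq:decoy} are $O(\log\log n)$.

First, every arm $j$ with $\mu_j=m$ eventually has $T_{n,j}\ge\sqrt n$. Indeed, suppose that $T_{n,j}<\sqrt n$ for a large $n$. In each period between $k$ and $n$, either $j$ leads, or the index of the challenger is at most that of $j$, which is at most $\frac\kappa2\log n+O(\log\log n)$. In both cases one of the top two has fewer than $n^{2/3}$ measurements. By Lemma \ref{lem:count} with $x=n^{2/3}$ and $\ell=\log^2n$, the probability that this happens in all these periods is at most $e^{-\log^2n}$ for large $n$. The Borel--Cantelli lemma gives the claim.

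Second, the leader eventually has mean $m$. By the first step, $\liminf_n\mu_{n,I_n^*}\ge m$. An arm that leads infinitely often is almost surely measured infinitely often. Its average then converges to $0$ if it is an upper arm, and to its mean otherwise. So only arms with mean $m$ can lead infinitely often.

Third, suppose that $n$ is large and an upper arm $i$ has $T_{n,i}\ge s_n$. By the first two steps,
\[
Z_{n,I,i}\ge\min_x\left\{\sqrt n\,d^+(\mu_{n,I},x)+s_n\,d^-(0,x)\right\}\ge s_n\,d(0,x_n),\qquad\text{where }x_n=\frac{\sqrt n\,\mu_{n,I}}{\sqrt n+s_n}\to m.
\]
The index of $i$ is therefore at least $(\lambda-o(1))\log n$. By \eqref{eq:decoy}, some arm other than the leader has index at most $\kappa\log n+O(\log\log n)$. So $i$ is neither the leader nor the challenger. This proves \eqref{eq:aux}.

Now choose a constant $C_2$ such that, with probability at least $1/4$, the event $\mathcal H$ holds and the supremum in \eqref{eq:aux} is at most $C_2$. This joint event is independent of the true rewards of the upper arms. The first $\lfloor s_t+C_2\rfloor$ true rewards of every upper arm are all zero with probability at least
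\[
\prod_{i=1}^r(1-\mu_i)^{s_t+C_2}=t^{-\lambda\rho}\prod_{i=1}^r(1-\mu_i)^{C_2}.
\]
When both events occur, the true run agrees with the auxiliary run up to the start of period $t$. Then $\tau_\delta>t$ by \eqref{eq:decoy}. Also $\mu_{t,1}=0$, while for large $t$ some arm $j>r$ has at least $t/(2k)$ measurements and hence, on $\mathcal H$, a positive average. So $I_t^*\ne1$. Letting $\lambda\downarrow\kappa$ completes the proof. \qed

\end{document}
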